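# How Many Skewed Sources Can Be Separated? Minimax Sample Sizes for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent component analysis recovers hidden sources from their linear mixtures. The number $m$ of nongaussian sources and the directions of the mixing columns are identifiable for every finite $m$. This paper finds how many observations their recovery takes in the worst case. The sources are standardized, with skewness at least $\kappa$ and fourth moment at most $K$. The column lengths are bounded above and below, and the gaussian noise has a bounded unknown covariance. No rank or separation condition is imposed. For small $\kappa$, large $K$ and a fixed number $n\ge2$ of sensors, the minimax sample size for estimating all directions within an angle $\delta\le1/3$ is of order
$$\exp\big(e^{\Theta(\sqrt m)}\big)\,\delta^{-(4m-2)}.$$
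It is attained by a minimum distance estimator that needs no bound on $m$. Hence $T$ observations can separate on the order of $(\log\log T)^2$ sources in the worst case, and no more. For evenly spread columns the threshold becomes $(\log\log T)^{2(n-1)}$. The main tool is a stability version of the Marcinkiewicz theorem with the sharp order of dependence on the degree.

**Keywords:** Marcinkiewicz Theorem; Minimax Rates; Number of Sources; Overcomplete ICA

## 1 Introduction

Many multivariate signals are superpositions of contributions from unrelated origins. Independent component analysis (ICA) models such a signal as
$$X=AS+E=\sum_{j=1}^m a_js_j+E, \tag{1}$$
where $X\in\mathbb R^n$, the sources $s_1,\dots,s_m$ are independent and nongaussian, and $E\sim N(0,\Sigma)$ is independent noise (Comon, 1994). One observes independent copies $X_1,\dots,X_T$. When $A$ is square and invertible and $E=0$, the problem is well understood. Chen and Bickel (2006) give efficient estimators, and Samworth and Yuan (2012) study nonparametric maximum likelihood.

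Eloyan and Ghosh (2011) require the sources to have mean zero, unit variance and positive, ordered third moments, and they fit the square model under these constraints. They close by noting that $m$ is usually chosen in a separate preliminary step, and they ask for a method that estimates it jointly with the rest of the model. Identifiability is no obstacle. If no two columns are parallel, the law of $X$ determines $m$ and the lines $\mathbb Ra_j$, even when $m>n$ (Kagan et al., 1973; Eriksson and Koivunen, 2004; see also Wang and Seigal, 2024). The open issue is how much data moment conditions of this kind require.

Goyal et al. (2014) obtained polynomial bounds for $m>n$. They assume lower bounds on a singular value of a Khatri–Rao power of $A$ and on source cumulants of correspondingly high order. Anderson et al. (2014) used Poisson sources to prove a lower bound that, for fixed $n$, is exponential in a power of $m$. Xiao et al. (2026) studied equally spaced columns in the plane with a known, fixed source law, and left unknown source laws open.

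The nearest complete theory concerns finite mixtures. There the minimax rate is $T^{-1/(4m-2)}$ (Heinrich and Kahn, 2018). For gaussian components on the line with bounded means and known variance, $e^{O(m\log m)}\delta^{-(4m-2)}$ observations give accuracy $\delta$ (Wu and Yang, 2020).

In this paper we determine the minimax sample size for (1) under the moment and scale conditions (2) below. The exponent of $\delta$ is the same as for mixtures, but the factor in front is doubly exponential in $\sqrt m$. This cost appears even without noise and at constant accuracy. A skewed source lying $45^\circ$ away from all the others can be undetectable from $\exp(e^{c\sqrt m})$ observations. Section 2 makes identifiability quantitative, and Section 3 estimates $m$ and the column directions together. Section 4 gives the matching lower bounds, and Section 5 treats evenly spread columns.

## 2 Quantitative Identifiability of the ICA Model

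Fix $\kappa>0$ and $K\ge1$. Let $\Theta_m$, assumed nonempty, be the set of models (1) in dimension $n\ge2$ that have exactly $m\ge1$ pairwise nonparallel columns and satisfy
$$\mathbb Es_j=0,\quad \mathbb Es_j^2=1,\quad \mathbb Es_j^3\ge\kappa,\quad \mathbb Es_j^4\le K,\quad K^{-1}\le|a_j|\le K,\quad 0\preceq\Sigma\preceq K^2I. \tag{2}$$

A gaussian summand can be moved between a source and the noise, so we estimate only the directions of the columns. Let $\angle(a,b)\in[0,\pi/2]$ be the angle between the lines through $a$ and $b$. Let $d(A,\tilde A)$ be the corresponding Hausdorff distance between two sets of columns. A model is *$\sigma$-separated* if its columns make pairwise angles of at least $\sigma$.

Write $\varphi_\theta$ for the characteristic function of $X$ under the model $\theta$, and put
$$h=\frac1{2K},\qquad \|\varphi\|=\sup_{|t|\le h}|\varphi(t)|,\qquad \Gamma_c(x)=\exp\big(e^{c\sqrt x}\big).$$
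Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ and $K$ unless stated otherwise. Point masses count as gaussian.

The classical identifiability proofs end with the following result.

**Theorem 2.1** (Marcinkiewicz, 1939; Kagan et al., 1973, Lemma 1.4.2). *If a characteristic function equals $e^P$ near the origin for a polynomial $P$, then the law is gaussian.*

With more sources, polynomials of higher degree arise. We therefore need to know how well a polynomial of degree $r$ can approximate the logarithm of a nongaussian characteristic function.

**Theorem 2.2.** *Let $\mathcal Y$ be a weakly compact set of symmetric nongaussian laws, and let $0<b\le1$. There is $C=C(\mathcal Y,b)$ such that the following holds for every integer $r\ge1$. Let $Y_1,Y_2$ be independent and symmetric, with the law of $Y_1$ in $\mathcal Y$. Suppose the characteristic function $\varphi$ of $Y_1+Y_2$ satisfies $\varphi\ge e^{-r}$ on $[-b,b]$. Then every polynomial $P$ of degree at most $r$ satisfies*
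$$\sup_{|t|\le b}|\log\varphi(t)-P(t)|\ge1/\Gamma_C(r).$$

The proof is in Appendix A. The square root comes from balancing two bounds. The logarithm of a bounded zero-free function in a strip grows by at most a factor $e^{CB}$ over $B$ strip widths. A polynomial of degree $r$ that is controlled on such a long segment grows by at most $e^{Cr/B}$ across the strip. The best choice is $B=\sqrt r$.

Stability in Theorem 2.1 for a fixed degree is a classical topic (see Golinskii, 1991). Ostrovskii (1962) extended Theorem 2.1 to entire $P$ of minimal exponential type. Eremenko and Fryntov (2021) proved a stable form of that extension for entire characteristic functions without zeros in a wide strip. Theorem 2.2 assumes neither analyticity nor moments, and it tracks the degree.

Theorem 2.2 gives the following separation between models, proved in Appendix B.

**Theorem 2.3.** *Let $\theta\in\Theta_k$ and $\tilde\theta\in\Theta_{k'}$. Put $l=k+k'$ and $\delta=d(A,\tilde A)$.*

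*(i) We have $\|\varphi_\theta-\varphi_{\tilde\theta}\|\ge\delta^{\,l-1}/\Gamma_C(l)$.*

*(ii) If both models are $\sigma$-separated, with $0<\sigma\le1$, then $\|\varphi_\theta-\varphi_{\tilde\theta}\|\ge\delta/\Gamma_C(1/\sigma)$. Here $C$ also depends on $n$.*

The order $\sqrt r$ in Theorem 2.2 cannot be improved.

**Theorem 2.4.** *For all large $r$ there are a real polynomial $P(z)=\sum_{k=2}^rp_kz^k/k!$ with $|p_k|\le5$, a real integrable function $f$, and a probability density $g$, such that*
$$\int e^{itu}f(u)\,du=e^{P(it)}\quad(t\in\mathbb R),\qquad \int|f-g|\le1/\Gamma_{1/22}(r).$$
*The density $g$ has mean zero and vanishes for $|u|>e^{\sqrt r}$. As $r\to\infty$, its cumulants of orders $2,3,4$ tend to $5,1,3$, and $\int e^{|u|}g(u)\,du$ stays bounded.*

The construction is in Appendix C. To see the sharpness, let $Y_1$ be the difference of two independent variables with density $g$, and let $Y_2=0$. On $[-1/4,1/4]$, the function $\log\varphi$ is then within $C/\Gamma_{1/22}(r)$ of the polynomial $2\operatorname{Re}P(it)$.

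## 3 A Semiparametric Estimator of $m$ and $A$

Let $\hat\varphi(t)=T^{-1}\sum_{j\le T}e^{i\langle t,X_j\rangle}$. For $0<\alpha<1$, set
$$\tau_k=\frac{4\sqrt{k+n}+\sqrt{2\log(1/\alpha)}}{\sqrt T}.$$
Define $\hat m$ as the least $k$ for which some $\theta\in\Theta_k$ satisfies
$$\|\varphi_\theta-\hat\varphi\|<2\tau_k. \tag{3}$$
Such a $k$ exists because $\tau_k\to\infty$. Let $\hat\theta$ be the first model satisfying (3) in a fixed countable subset of $\Theta_{\hat m}$ that is dense for $\|\cdot\|$. Let $\hat A$ be its mixing matrix.

The procedure uses $\kappa$ and $K$, but no bound on $m$. Characteristic functions have been used for ICA before (for example, Chen and Bickel, 2005). Taking the simplest model in a confidence set follows Donoho (1988).

**Theorem 3.1.** *Let the true model lie in $\Theta_m$, and put $\varepsilon_T=\Gamma_C(m)\{n+\log(1/\alpha)\}/T$. With probability at least $1-\alpha$,*
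$$\hat m\le m\qquad\text{and}\qquad d(\hat A,A)^{4m-2}\le\varepsilon_T .$$
*On the same event, $\hat m=m$ if the model is $\sigma$-separated and $\sigma^{4m-4}>\varepsilon_T$.*

The proof is in Appendix D.

## 4 The Minimax Sample Size

From now on $\kappa\le\kappa_0$ and $K\ge K_0$, where $\kappa_0$ and $K_0$ are absolute constants. Let $H^2=\int(\sqrt{dP_\theta}-\sqrt{dP_{\tilde\theta}})^2$ be the squared Hellinger distance between the laws of one observation under two models.

**Theorem 4.1.** *(i) For all large $m$ there are noise-free models $\theta\in\Theta_m$ and $\tilde\theta\in\Theta_{m-1}$ with $H^2\le1/\Gamma_c(m)$, such that one column of $\theta$ makes an angle of at least $\pi/4$ with every other column of both models.*

*(ii) For every integer $q\ge1$ and $0<\sigma\le q^{-2}$, there are models $\theta\in\Theta_{\lfloor q/2\rfloor+1}$ and $\tilde\theta\in\Theta_{\lceil q/2\rceil}$ with $\Sigma=I$ and*
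$$H^2\le C\sigma^{2q}/\Gamma_c(q),$$
*whose $q+1$ columns make pairwise angles greater than $\sigma$.*

The proof is in Appendix E. All sources in these examples have densities and uniformly exponential tails.

Let $T_{\rm dir}(m,\delta)$ be the least $T\ge1$ for which some estimator achieves $d(\hat A,A)\le\delta$ with probability at least $3/4$ throughout $\Theta_1\cup\dots\cup\Theta_m$. Define $T_{\rm num}(m,\sigma)$ in the same way for finding the exact number of sources, over the $\sigma$-separated models in this union. Our main result is the following.

**Theorem 4.2.** *For all $n\ge2$, $m\ge1$ and $0<\delta\le1/3$,*
$$c\,\exp\big(e^{c\sqrt m}\big)\,\delta^{-(4m-2)}\le T_{\rm dir}(m,\delta)\le n\exp\big(e^{C\sqrt m}\big)\,\delta^{-(4m-2)}.$$
*For all $n\ge2$, $m\ge2$ and $0<\sigma\le1/(4m^2)$,*
$$c\,\exp\big(e^{c\sqrt m}\big)\,\sigma^{-(4m-4)}\le T_{\rm num}(m,\sigma)\le n\exp\big(e^{C\sqrt m}\big)\,\sigma^{-(4m-4)}.$$
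*If $n\ge m$, the lower bounds remain true on the subclass in which $A$ has full column rank, $\Sigma=I$, and the third moments are distinct.*

The last subclass satisfies the conditions of Eloyan and Ghosh (2011). The gap between the exponents for counting and for locating has a counterpart in line spectral estimation (Liu and Zhang, 2021).

**Corollary 4.3.** *Fix $n\ge2$, and let $m$ depend on $T$. If $m\le c(\log\log T)^2$, the estimator of Section 3 with $\alpha=1/T$ is uniformly consistent for the loss $d$ on $\Theta_1\cup\dots\cup\Theta_m$. If $m\ge C(\log\log T)^2$, every estimator has $d(\hat A,A)\ge\pi/8$ with probability at least $1/2-o(1)$ under some noise-free model in this class.*

Both results are proved in Appendix F.

## 5 Application to Evenly Spread Columns

The examples in Theorem 4.1 have their columns in a plane. Spreading the columns over all of $\mathbb R^n$ helps, but it does not remove the double exponential. Call a set of vectors *$\sigma$-dense* if every line makes an angle of at most $\sigma$ with one of them.

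**Theorem 5.1.** *(i) Let the true model in $\Theta_m$ be $\sigma$-separated, with $\sigma\le1$ known. Restrict the estimator of Section 3 to $\sigma$-separated models, with arbitrary output if none satisfies (3). With probability at least $1-\alpha$,*
$$d(\hat A,A)^2\le\Gamma_C(1/\sigma)\{1+\log(1/\alpha)\}/T,$$
*and $\hat m=m$ if the right side is less than $\sigma^2/4$. Here $C$ also depends on $n$.*

*(ii) Let $\sigma$ be below a small absolute constant. Let $b_0,\dots,b_k$ be any pairwise nonparallel unit vectors such that $b_1,\dots,b_k$ are $\sigma$-dense. There are noise-free models in $\Theta_{k+1}$ and $\Theta_k$, with column directions $b_0,\dots,b_k$ and $b_1,\dots,b_k$ respectively, for which $H^2\le1/\Gamma_c(1/\sigma)$.*

The proof is in Appendix G. For small $\sigma$, a maximal $\sigma$-separated family of lines has $m\asymp\sigma^{1-n}$ members, and it remains $3\sigma$-dense when one member is deleted. For every such family, the threshold for determining the number of sources, uniformly over the source laws, is therefore
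$$m\asymp(\log\log T)^{2(n-1)},$$
with constants that also depend on $n$.

## 6 Conclusion and Discussion

Under the conditions (2), the number of sources and their directions can be estimated together. The worst-case cost is doubly exponential in $\sqrt m$, and no method avoids it. The reason is that $m$ sources can absorb a polynomial of degree about $m$ in the log characteristic function, and a skewed law can have a log characteristic function extremely close to such a polynomial. Practical guarantees for many sources therefore need more than skewness and exponential tails, for example the high-order cumulant conditions of Goyal et al. (2014).

These are worst-case statements, and the hardest source laws depend on $m$. The constants $c$ and $C$ are not matched, and $C$ comes from a compactness argument. We make no claim that the estimator can be computed efficiently. We also do not estimate the source densities, which are not identifiable throughout $\Theta_m$.

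## References

J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

A. Chen and P.J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53, 2005.

A. Chen and P.J. Bickel. Efficient independent component analysis. *Annals of Statistics*, 34, 2006.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

D.L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

A. Eloyan and S.K. Ghosh. A semiparametric approach to source separation using independent component analysis. NC State University Technical Report 2635, 2011.

A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078, 2021.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

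L.B. Golinskii. Stability estimates in a theorem of J. Marcinkiewicz. *Journal of Soviet Mathematics*, 57, 1991.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

A.M. Kagan, Y.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. *IEEE Transactions on Information Theory*, 67, 2021.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44, 1939.

I.V. Ostrovskii. On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Mathematics Doklady*, 3, 1962.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

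R.J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics*, 40, 2012.

K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

W. Xiao, Y. Fang, H. Chen, S. Jia, V.D. Calhoun, and Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

## Appendix A: Proof of Theorem 2.2 in Section 2

We use the two-constants, three-circles, Koebe and Borel–Carathéodory theorems, along with two standard estimates (see Ransford, 1995). First, in a half of the unit disc, the harmonic measure of the arc at $z$ is at most $(4/\pi)\arctan|z|$. Second, if $\deg P\le r$ and $|P|\le1$ on $[-a,a]$, then Bernstein's lemma gives
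$$|P(z)|\le e^{r|z|/a}\quad(z\in\mathbb C),\qquad |P(x)|\le e^{r\sqrt{2\epsilon}}\quad(x\in\mathbb R,\ |x|\le(1+\epsilon)a). \tag{4}$$

Suppose the theorem is false. After taking real parts and subtracting constants, we obtain a sequence of examples with real $P$, $P(0)=0$, and
$$|\varphi-e^P|\le e^{-N}\ \text{ and }\ |P|\le2r\ \text{ on }[-b,b],\qquad \frac{\log N}{\sqrt r}\to\infty .$$
All estimates below hold far enough along this sequence. Put $Y=Y_1+Y_2$ and $M(\rho)=\max_{|z|\le\rho}|P(z)|$.

The compact set $\mathcal Y$ contains no point mass, and $\varphi\le|\varphi_{Y_1}|$. Hence $M(b)$ is bounded away from zero. By the Schwarz lemma, so is $M(\rho)/\rho$ for $\rho\ge b$. Define $\rho_0$ by $M(\rho_0)=1$. By (4), $M(b/r)\le2er$, so the Schwarz lemma gives $\rho_0\ge b/(6r^2)$.

Call $\rho$ *admissible* if $1\le M(\rho)\le N^{1/8}$. Admissible radii are $O(N^{1/8})$. In Steps 1 and 2, fix an admissible $\rho$ and write $M=M(\rho)$ and $w=\rho/128$. The estimates there are uniform in $\rho$.

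**Step 1: truncation.** Choose an even integer $k_1\in[\sqrt N,\sqrt N+2]$. Put $U=8ek_1/\rho$ and $\tau_1=\min(b/k_1,1/U)$. For even $k\le k_1$ and $0<\tau\le\tau_1$, compare the $k$th central differences of $\varphi$ and $e^P$ at zero, with step $\tau$. Cauchy's estimate for $e^P$ gives
$$\mathbb E\{2\sin(\tau Y/2)\}^k\le k!\,e^M(2\tau/\rho)^k+2^ke^{-N}.$$
The average of $|2\sin(\tau y/2)|$ over $\tau\in[0,\tau_1]$ is at least $\min(\tau_1|y|,1)/4$. Also $(\rho/\tau_1)^k\le N^{k_1}\le e^N$. By Jensen's inequality,
$$\mathbb E\min(|Y|,U)^k\le2\,k!\,e^M(8/\rho)^k .$$

Let $Y_i'$ be $Y_i$ clipped to $[-U,U]$. By symmetry, $\Pr(|Y_i|>u)\le2\Pr(|Y|>u)$. Hence $\mathbb E(Y_i')^k\le4\,k!\,e^M(8/\rho)^k$ for even $k\le k_1$. Taking $k=k_1$ gives
$$\Pr(Y_i'\ne Y_i)\le4e^{M-k_1}\le e^{-\sqrt N/2}.$$
For $k>k_1$ we have $(wU)^k/k!\le2^{-k}$. Summing the power series gives $\mathbb E\cosh(wY_i')\le6e^M\le e^{3M}$. So the characteristic function $G_i$ of $Y_i'$ satisfies
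$$|G_i(z)|\le e^{3M}\qquad(|\operatorname{Im}z|\le w). \tag{5}$$

Let $G=G_1G_2$. Then $|G-e^P|$ is at most $5e^{-\sqrt N/2}$ on $[-b,b]$, and at most $e^{7M}$ on $|z|\le w$. Put $b'=\min(b,w)$. The two-constants theorem in the half-discs of radius $b'$ gives $|G-e^P|\le e^{-\sqrt N/6}$ on $|z|\le b'/2$. Since $w/b'\le N$, the three-circles theorem then gives
$$|G-e^P|\le\exp(-N^{2/5})\qquad(|z|\le w/2). \tag{6}$$

**Step 2: propagation along the real axis.** We claim that there is an absolute constant $C_1\ge1$ such that, for $1\le B\le\max(\sqrt r,32)$,
$$|P(t)|\le Me^{C_1B}\qquad(-B\rho\le t\le B\rho). \tag{7}$$

Let $R=\{|\operatorname{Re}z|<2B\rho,\ |\operatorname{Im}z|<w\}$ and $0<\epsilon\le1/2$. Any point of $(1-\epsilon)\bar R$ can be reached from $0$ by following the real axis and then a segment of length at most $\sqrt2w$. The path can be chosen so that
$$\int\frac{|dz|}{\operatorname{dist}(z,\partial R)}\le256B+3\log(1/\epsilon).$$
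Twice this integral bounds the hyperbolic distance. Hence the Riemann map of $R$ onto the unit disc that fixes $0$ sends $(1-\epsilon)\bar R$ into $|\zeta|\le1-\lambda(\epsilon)$, where $\lambda(\epsilon)=\epsilon^{C_2}e^{-C_2B}$ and $C_2$ is absolute. The same holds for every dilate $sR$. For $s\le1$, Koebe's theorems show that the preimage of $|\zeta|\le1/16$ lies in $|z|\le w/2$.

Take $\epsilon=1/(8r^2)$, so that $\lambda=\lambda(\epsilon)=N^{-o(1)}$. Suppose that $|P|\le N^{1/4}$ on $sR$ for some $s\le1$. Apply the three-circles theorem in the variable $\zeta$, using (5) and (6). This gives
$$\log|G-e^P|\le1+N^{1/4}-\lambda N^{2/5}/3\le0\quad\text{on }(1-\epsilon)sR.$$
Consequently
$$\operatorname{Re}P\le7M\quad\text{on }(1-\epsilon)sR. \tag{8}$$
The Borel–Carathéodory inequality, applied through the Riemann map of this smaller rectangle, gives $|P|\le14M/\lambda$ on $(1-\epsilon)^2sR$. We have $(1-\epsilon)^{-2}\le1+4\epsilon$. The second bound in (4), applied on each line through the origin, therefore yields
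$$\sup_{sR}|P|\le14eM/\lambda\le N^{1/8+o(1)}<N^{1/4}.$$

The left side is continuous in $s$ and tends to $0$ with $s$. It therefore stays below $N^{1/4}$ for all $s\le1$, and (8) holds with $s=1$. The segment $[-B\rho,B\rho]$ lies in $\frac23(1-\epsilon)R$. A further application of Borel–Carathéodory bounds $|P|$ there by $14M/\lambda(1/3)$. This proves (7).

**Step 3: polynomial growth.** Put $\rho_i=2^i\rho_0$ and $\Delta_i=\log\{M(\rho_{i+1})/M(\rho_i)\}\ge0$. Let $I$ be the last index for which $\rho_I$ is admissible. For $i\le I$, combine (7) with $B=\sqrt r$ and the first bound in (4):
$$\Delta_i\le(C_1+2)\sqrt r. \tag{9}$$
Next use (7) with $B=32$, and the two-constants theorem in the half-discs of radius $32\rho_i$:
$$\Delta_i\le32C_1+\tfrac3{32}(\Delta_i+\dots+\Delta_{i+4}). \tag{10}$$

Let $D=\sum_{i=0}^I\Delta_i=\log M(\rho_{I+1})$. Sum (10) over $i\le I-4$, and use (9) for the remaining indices. This gives
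$$D\le32C_1(I+1)+D/2+4(C_1+2)\sqrt r.$$
Since $D>\frac18\log N$, it follows that $I/\sqrt r\to\infty$ and that eventually $D\le70C_1I$. Also $\rho_I\ge2^Ib/(6r^2)\ge e^{I/2}$. Thus
$$\rho_I\to\infty,\qquad M(\rho_I)\le\rho_I^{\nu},\qquad \nu=\lceil140C_1\rceil .$$

**Step 4: conclusion.** Use Step 1 with $\rho=\rho_I$. On $|z|\le w/2$ we have $|e^P|\ge\exp(-N^{1/8})$, so (6) shows that $G$ has no zeros there. Hence $\log G_1$ is analytic on that disc, and its real part is at most $3\rho^\nu$ by (5). By Carathéodory's inequality, its $k$th Taylor coefficient has modulus at most $6\rho^\nu(256/\rho)^k$. The sum of its terms of degree above $\nu$ therefore tends to zero locally uniformly.

Along a subsequence, $Y_1$, and hence $Y_1'$, converges to a law in $\mathcal Y$. Near zero, the log characteristic function of this law is a uniform limit of polynomials of degree at most $\nu$. It is thus a polynomial, which contradicts Theorem 2.1. □

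## Appendix B: Proof of Theorem 2.3 in Section 2

The following lemma is a quantitative form of the elimination argument of Kagan et al. (1973). Write $\|W\|_1$ for the sum of the absolute coefficients of a polynomial $W$.

**Lemma B.1.** *Let $r\ge n$ be an integer, and let $\xi=1/\Gamma_C(r)$ with $C$ sufficiently large. Let $J\ni1$ index at most $r$ columns of $\theta$. Put $u=a_1/|a_1|$, and assume that $c_j=\langle a_j,u\rangle\ne0$ for $j\in J$. Let $W$ be a homogeneous polynomial of degree $p$, with $1\le p\le r$. Suppose that $W$ vanishes at all columns of $\tilde\theta$ and at $a_j$ for $j\notin J$, and that $|W(a_j)/c_j^p-1|\le\xi$ for $j\in J$. Then*
$$\|\varphi_\theta-\varphi_{\tilde\theta}\|\ge e^{-l}\xi^{p+1}/\|W\|_1 .$$

*Proof.* Put $\psi_j=\log|\varphi_{s_j}|^2$. Since $|\varphi_{s_j}(x)|^2\ge1-x^2$, we have $|\psi_j|\le1/3$ and $|\psi_j'|\le4/3$ on $[-1/2,1/2]$. On $|t|\le h$, both $|\varphi_\theta|^2$ and $|\varphi_{\tilde\theta}|^2$ exceed $e^{-l}$. So on this ball the function $D=\log|\varphi_\theta|^2-\log|\varphi_{\tilde\theta}|^2$ satisfies $|D|\le2e^l\|\varphi_\theta-\varphi_{\tilde\theta}\|$.

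Let $V$ be a sum of $p$ independent uniform vectors on $[-\xi,\xi]^n$, so that $|V|\le r^2\xi<h/2$. Define $\bar D(t)=\mathbb ED(t+V)$ and $\bar\psi_j(x)=\mathbb E\psi_j(x+\langle a_j,V\rangle)$. These functions are $p$ times continuously differentiable. On $|t|\le h/2$, each partial derivative of $\bar D$ of order $p$ is bounded by $\xi^{-p}\sup|D|$.

For any $p$ times differentiable $F$, we have $W(\partial)F(\langle a,t\rangle)=W(a)F^{(p)}(\langle a,t\rangle)$. Hence
$$\{W(\partial)\bar D\}(xu)=\frac{d^p}{dx^p}\Big\{\sum_{j\in J}\frac{W(a_j)}{c_j^p}\,\bar\psi_j(c_jx)+Q(x)\Big\},$$
where $Q$ has degree at most two and comes from the noise. Replacing the sum by $\sum_{j\in J}\psi_j(c_jx)$ changes it by at most $2Kr^3\xi$. By Taylor's theorem, on $|x|\le h/2$ the function $\sum_{j\in J}\psi_j(c_jx)$ is within
$$2Kr^3\xi+2e^l\,\|W\|_1\,\xi^{-p}\,\|\varphi_\theta-\varphi_{\tilde\theta}\| \tag{11}$$
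of a polynomial of degree at most $r$.

That function is at least $-r$. It is the log characteristic function of $\sum_{j\in J}c_j(s_j-s_j')$, where the $s_j'$ are independent copies. Under (2), the possible laws of $c_1(s_1-s_1')$ form a weakly compact set. They are nongaussian, because a gaussian law has only gaussian convolution factors (Cramér's theorem). By Theorem 2.2, (11) is at least $1/\Gamma_{C_0}(r)$ for some $C_0$. This exceeds $(2Kr^3+2)\xi$ when $C$ is large, and the lemma follows. □

To prove the theorem, we may assume that $\delta>0$. By symmetry, we may also assume that $a_1$ makes an angle of at least $\delta$ with every column of $\tilde\theta$.

*Part (i).* Project onto the span of all the columns, so that $n\le l$. Take $r=l$ and $\gamma=\xi/(8l)$. One of the $k$ intervals $(\delta\gamma^{i+1},\delta\gamma^i)$, $0\le i<k$, contains none of the angles $\angle(a_j,a_1)$. For that $i$, put $\Delta=\delta\gamma^i$ and $J=\{j:\angle(a_j,a_1)\le\gamma\Delta\}$.

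There are $p\le l-1$ remaining columns in the two models, and each makes an angle of at least $\Delta$ with $u$. For each of them, choose a vector $v$ orthogonal to it with $\langle v,u\rangle=1$ and $|v|\le2/\Delta$. Let $W$ be the product of the linear forms $\langle v,\cdot\rangle$. For $j\in J$,
$$|\langle v,a_j\rangle/c_j-1|\le|v|\tan(\gamma\Delta)\le4\gamma,$$
so $|W(a_j)/c_j^p-1|\le8l\gamma=\xi$. Moreover $\|W\|_1\le(2\sqrt l/\Delta)^{l-1}$ and $\Delta\ge\delta\gamma^l$. Lemma B.1 gives
$$\|\varphi_\theta-\varphi_{\tilde\theta}\|\ge e^{-l}\xi^l\{\gamma^l/(2\sqrt l)\}^{l-1}\delta^{l-1}.$$
This is at least $\delta^{l-1}/\Gamma_C(l)$ after enlarging $C$.

*Part (ii).* Let $u_1=u,u_2,\dots$ be $\sigma/2$-separated unit vectors. For an integer $q\ge2$ and unit vectors $x,y$ at angle $\omega$, put
$$Z(x,y)=\Big(\frac{\sin q\omega}{q\sin\omega}\Big)^{2n}\le\Big(\frac{\pi}{2q\omega}\Big)^{2n},\qquad Z(y,y)=1.$$
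This is an even polynomial in $\langle x,y\rangle$. It extends to a homogeneous polynomial in $x$ of degree $2n(q-1)$ with $\|Z(\cdot,y)\|_1\le e^{C_nq}$.

For $i\ge1$, at most $C_ni^{n-1}$ of the $u_j$ lie within angle $(i+1)\sigma/2$ of a given one. For $q=\lceil C_n'/\sigma\rceil$, the off-diagonal row sums of the symmetric matrix $(Z(u_i,u_j))$ are therefore at most $1/2$. Inverting this matrix gives a polynomial $\sum_j\mu_jZ(\cdot,u_j)$, with $\sum_j|\mu_j|\le2$, that equals $1$ at $u$ and $0$ at the other $u_j$.

Apply this construction to the column directions of $\theta$. Apply it again to $u$ together with the directions of $\tilde\theta$ at angle at least $\sigma/2$ from $u$. At most one column of $\tilde\theta$ remains. Annihilate it by a linear form as in part (i), with $|v|\le2/\delta$.

The product $W$ has degree $p\le C_n/\sigma$, and it satisfies $W(u)=1$ and $\|W\|_1\le e^{C_n/\sigma}/\delta$. Since $l\le C_n\sigma^{1-n}$, Lemma B.1 with $J=\{1\}$ and $r=p$ completes the proof. □

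## Appendix C: Proof of Theorem 2.4 in Section 2

Let $f_0$ be the density of $Z+N_1-N_2-1$, where $Z\sim N(0,2)$, the variables $N_1,N_2$ are Poisson with means $2$ and $1$, and all three are independent. Its cumulant generating function is
$$\psi_0(z)=z^2+2(e^z-1-z)+(e^{-z}-1+z).$$
Put $L=\lfloor\sqrt r/21\rfloor$ and $R=16L^2$. Let $Q$ be the Taylor polynomial of $\psi_0$ of degree $400L^2+2\le r$, and set
$$P(z)=Q(z)-(z/R)^{4L}.$$
Then $(p_2,p_3,p_4)=(5,1,3)$ and $|p_k|\le5$.

A Taylor polynomial of the cosine whose degree is $2$ modulo $4$ lies below the cosine. Therefore
$$\operatorname{Re}P(iy)\le-y^2-(y/R)^{4L}\qquad(y\in\mathbb R). \tag{12}$$
So $f(u)=(2\pi)^{-1}\int e^{P(iy)-iyu}dy$ is a real Schwartz function with the required transform. Every derivative of $P$ is bounded by $5e^{|z|}$. Together with (12), this gives, uniformly in $r$,
$$(1+u^{12})|f(u)|+(1+u^2)|f'(u)|\le C. \tag{13}$$

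Write $z=x+iy$, and consider the rectangle $|x|\le L$, $|y|\le2R$. There $|z|\le48L^2$, so $|Q-\psi_0|\le16^{-L}$. If $|y|\le R/4$, then $|z/R|^{4L}\le16^{-L}$. If $|y|\ge R/4$, then $z$ is within angle $1/(4L)$ of the imaginary axis, so
$$\operatorname{Re}(z/R)^{4L}\ge\tfrac12(y/R)^{4L}.$$

Let $|x|\le L$ and $xu\ge0$. In the integral defining $f$, move the part $|y|\le2R$ to the line $\operatorname{Re}z=x$. The two horizontal segments and the rest of the imaginary axis contribute at most $\exp(-16^L/4)$. On the new vertical segment, $|P-\psi_0|\le2\cdot16^{-L}$ for $|y|\le R/4$, and $\operatorname{Re}(P-\psi_0)\le1$ elsewhere. Also $|e^{\psi_0(x+iy)}|\le e^{\psi_0(x)-y^2}$. Comparing with the inversion integral for $f_0$ on the same line gives
$$|f(u)-f_0(u)|\le C\,16^{-L}e^{\psi_0(x)-xu}+\exp(-16^L/4). \tag{14}$$

Put $U=e^L$. If $|u|\le U$, the solution of $\psi_0'(x)=u$ satisfies $|x|\le L$ and $xu\ge0$. Then $f_0(u)e^{xu-\psi_0(x)}$ is the density of the exponentially tilted law at its own mean. That law is a gaussian of variance $2$ plus a difference of Poisson variables with means $2e^x$ and $e^{-x}$. A Poisson variable with mean $\mu$ equals $\lfloor\mu\rfloor$ with probability at least $c(1+\mu)^{-1/2}$. Hence
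$$f_0(u)\ge ce^{-L/2}e^{\psi_0(x)-xu},\qquad e^{\psi_0(x)-xu}\ge\exp(-Le^L).$$
By (14), $|f-f_0|\le f_0/2$ on $[-U,U]$ for large $L$. In particular, $f$ is positive there.

If $|u|>U$, take $x=\operatorname{sgn}u$ in (14) and in the inversion integral for $f_0$. This gives $|f(u)|\le Ce^{-U}$. Taking the geometric mean with (13) gives $|f(u)|\le Ce^{-U/2}u^{-6}$.

Let $g_0$ be the normalized restriction of $f$ to $[-U,U]$. Then $g_0\le2f_0$, and
$$\int(1+u^4)|f-g_0|\,du\le Ce^{-U/2}.$$
Let $g$ be $g_0$ translated to have mean zero. The translation is $O(e^{-U/2})$, so (13) gives $\int|f-g|\le Ce^{-U/2}$. Since $U\ge e^{\sqrt r/21-1}$, all the assertions follow. □

## Appendix D: Proof of Theorem 3.1 in Section 3

We have $\mathbb E|X|^2\le K^2(m+n)$. Apply symmetrization and the contraction inequality to the functions $\cos-1$ and $\sin$. This gives
$$\mathbb E\|\hat\varphi-\varphi_\theta\|\le8h\sqrt{\mathbb E|X|^2/T}\le4\sqrt{(m+n)/T}.$$
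By the bounded differences inequality, $\|\hat\varphi-\varphi_\theta\|\le\tau_m$ with probability at least $1-\alpha$. On this event, $\hat m\le m$ and
$$\|\varphi_{\hat\theta}-\varphi_\theta\|\le3\tau_m. \tag{15}$$
Theorem 2.3(i), with $l\le2m$, gives $\{d(\hat A,A)/2\}^{2m-1}\le3\tau_m\Gamma_C(2m)$. Squaring and enlarging $C$ gives the bound on $d(\hat A,A)$.

Now let $\theta$ be $\sigma$-separated, and suppose $\hat m<m$. Each fitted column is at an angle less than $\sigma/2$ from at most one true column, so $d(\hat A,A)\ge\sigma/2$. In this case $l\le2m-1$, and Theorem 2.3(i) gives $(\sigma/2)^{2m-2}\le3\tau_m\Gamma_C(2m)$. Hence $\sigma^{4m-4}\le\varepsilon_T$. □

## Appendix E: Proof of Theorem 4.1 in Section 4

We use centered sources and absorb their standard deviations into the columns. Their variances and third cumulants will lie between positive absolute constants, and their fourth moments will be bounded. So (2) holds with strict inequalities for suitable $\kappa_0$ and $K_0$. Planar vectors are embedded in $\mathbb R^n$ by adding zeros.

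**Lemma E.1.** *There is an absolute constant $\eta_0>0$ such that the following holds for all large $r$. Let $b_0,\dots,b_k$ be pairwise nonparallel, with $1\le|b_j|\le2$. Suppose there are real numbers $c_{Nj}$ with*
$$\langle b_0,z\rangle^N=\sum_{j=1}^kc_{Nj}\langle b_j,z\rangle^N,\qquad|c_{Nj}|\le\eta_02^N\qquad(2\le N\le r). \tag{16}$$
*Then there are noise-free models in $\Theta_{k+1}$ and $\Theta_k$, with directions $b_0,\dots,b_k$ and $b_1,\dots,b_k$, for which $H^2\le1/\Gamma_{1/22}(r)$.*

*Proof.* Take $P,f,g$ from Theorem 2.4, and put $G_j(z)=\sum_Nc_{Nj}p_Nz^N/N!$. Then
$$P(\langle b_0,z\rangle)=\sum_{j=1}^kG_j(\langle b_j,z\rangle),\qquad|G_j(z)|\le5\eta_0e^{2|z|}. \tag{17}$$
Let $\beta=40\eta_0\le1$. For $G\in\{0,G_1,\dots,G_k\}$, define
$$F(z)=\beta(1-\cos3z)+G(z),\qquad\Phi_G(z)=\frac{e^{z^2+F(z)}}{1-16z^2}\,\exp(e^z-1-z).$$
We show that $\Phi_G(it)$ is a characteristic function.

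Let $z=x+iy$ with $|x|\le1/3$. Then $\operatorname{Re}\cos3z\ge e^{3|y|}/4$ and $|G(z)|\le\beta e^{2|y|}/4$. Thus $\operatorname{Re}F\le\beta$ and $|e^F-1|\le C\beta e^{3|y|}$. Shift the inversion contour to $x=\pm1/3$. It follows that $e^{z^2+F(z)}$ is the transform of $\phi+\chi$, where $\phi$ is the $N(0,2)$ density and $\chi$ is real with $|\chi(v)|\le C\beta e^{-|v|/3}$.

The factor $(1-16z^2)^{-1}$ is the transform of the density $\ell(u)=e^{-|u|/4}/8$, and
$$\{\ell*(\phi+\chi)\}(u)\ge\ell(u)\Big\{\int\phi(v)e^{-|v|/4}dv-C\beta\int e^{-|v|/12}dv\Big\}.$$
The right side is positive when $\beta$ is small. The last factor of $\Phi_G$ belongs to a centered Poisson law, and $\Phi_G(0)=1$. So $\Phi_G$ defines a probability law. It has mean zero, variance $35+O(\beta)$, third cumulant $1+O(\beta)$ and uniformly exponential tails.

In the first model, place $g$ on $b_0$ and $\Phi_0$ on each $b_j$ with $j\ge1$. In the second, place $\Phi_{G_j}$ on $b_j$. By (17), replacing $g$ by the signed density $f$ turns the first law exactly into the second. The total variation norm of their difference, and hence $H^2$, is at most $\int|f-g|$. □

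*Part (i).* Take $k=m-1$ and $r=m-2$. Let $b_0=(1,0)$ and $b_j=(\cos\omega_j,1)$, where $\omega_j=(2j-1)\pi/(2k)$. For $N\le r$, the Gauss–Chebyshev quadrature formula gives
$$\frac1k\sum_{j=1}^k\cos(N\omega_j)\cos^i\omega_j=\begin{cases}0,&i<N,\\2^{-N},&i=N.\end{cases}$$
So (16) holds with $c_{Nj}=2^N\cos(N\omega_j)/k$ once $k\ge1/\eta_0$. Since $\angle(b_0,b_j)\ge\pi/4$, Lemma E.1 proves (i).

*Part (ii).* We combine Theorem 2.4 with moment matching, as used for mixtures by Heinrich and Kahn (2018) and Wu and Yang (2020). Fix a large $r_0$, and take $g$ from Theorem 2.4 with $r=\max(q-1,r_0)$. Let $\xi_1,\dots,\xi_q$ be independent with density $g$, and let $Z\sim N(0,I)$ be independent of them. For $0\le\epsilon\le1$, define
$$X=\sum_{j=1}^q(1,\epsilon u_j)\,\xi_j+Z,\qquad u_j=\cos(2j\pi/q).$$
Define $\tilde X$ in the same way with $\tilde u_j=\cos\{(2j+1)\pi/q\}$.

Each column occurs at most twice. For $\epsilon>0$, merging equal columns leaves $\lfloor q/2\rfloor+1$ and $\lceil q/2\rceil$ sources. Distinct nodes differ by at least $1-\cos(\pi/q)\ge2/q^2$. So all $q+1$ columns make pairwise angles greater than $\epsilon/q^2$.

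The power sums of $(u_j)$ and $(\tilde u_j)$ agree up to order $q-1$. If $q>r_0$, then $\deg P\le q-1$, so the two laws coincide when $g$ is replaced by $f$. Their densities therefore satisfy
$$\int|p_\epsilon-\tilde p_\epsilon|\le\eta:=4q/\Gamma_{1/22}(q-1)\quad\text{for every }\epsilon.$$
If $q\le r_0$, the same inequality holds with $\eta=2$.

Put $V=\sum_ju_j\xi_j$, and define $\tilde V$ similarly. Both are bounded by $\Lambda=qe^{\sqrt r}$. Write $x_1,x_2$ for the first two coordinates. Under the common density $p_0$ they are independent, and $x_2$ is standard normal. Moreover
$$p_\epsilon/p_0=\mathbb E\{\exp(\epsilon Vx_2-\epsilon^2V^2/2)\mid x_1\},$$
where the expectation is over $V$ given the first coordinate. Expanding in orthonormal Hermite polynomials $h_k$ gives
$$\frac{p_\epsilon-\tilde p_\epsilon}{p_0}=\sum_k\epsilon^kD_k(x_1)h_k(x_2),\qquad D_k=\frac{\mathbb E(V^k-\tilde V^k\mid x_1)}{\sqrt{k!}}.$$
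By exchangeability, $\mathbb E(V^k\mid x_1)$ is a symmetric polynomial of degree $k$ in $(u_j)$. It depends only on the power sums up to order $k$, so $D_k=0$ for $k<q$.

For $\epsilon\le1/\Lambda$, both likelihood ratios lie between $e^{-|x_2|-1}$ and $e^{|x_2|}$. At $\epsilon=1/\Lambda$, the Cauchy–Schwarz inequality gives $\int(p_\epsilon-\tilde p_\epsilon)^2/p_0\le C\sqrt\eta$. By orthogonality, $\|D_k\|_2\le C\Lambda^k\eta^{1/4}$.

Gaussian hypercontractivity gives $\|h_k\|_4\le3^{k/2}$, and hence $\|h_ke^{|x_2|/2}\|_2\le C2^k$. For $\epsilon\le1/(4\Lambda)$, it follows that
$$H\le\Big\{\int\frac{(p_\epsilon-\tilde p_\epsilon)^2}{p_0}\,e^{|x_2|+1}\Big\}^{1/2}\le C\eta^{1/4}\sum_{k\ge q}(2\Lambda\epsilon)^k\le C\eta^{1/4}(2\Lambda\epsilon)^q.$$
For larger $\epsilon$, use $H^2\le\min(\eta,2)$. In both cases $H^2\le C\sqrt\eta\,(4\Lambda\epsilon)^{2q}$.

Finally, take $\epsilon=q^2\sigma$. The factor $(4\Lambda q^2)^{2q}=\exp\{O(q^{3/2})\}$ is absorbed by the double exponential, which proves (ii). □

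## Appendix F: Proofs of Theorem 4.2 and Corollary 4.3 in Section 4

The upper bounds follow from Theorem 3.1 with $\alpha=1/4$.

For the lower bounds, the total variation distance between two samples of size $T$ is at most $\sqrt{TH^2}$. An estimator that succeeds with probability $3/4$ under two models with disjoint success events therefore needs $T\ge1/(4H^2)$.

For $T_{\rm num}$, use Theorem 4.1(ii) with $q=2m-2$. For $T_{\rm dir}$, put $q=2m-1$. If $3\delta\le q^{-2}$, use Theorem 4.1(ii) with $\sigma=3\delta$. Otherwise $\delta^{-(4m-2)}\le(12m^2)^{4m}$. In that case use Theorem 4.1(i) for large $m$, noting that $\pi/4>2\delta$, and use $T\ge1$ for the remaining $m$. Factors $e^{O(m\log m)}$ are absorbed by decreasing $c$.

Now let $n\ge m$. Adding $N(0,I)$ noise to the pair in Theorem 4.1(i) cannot increase $H$. When $\Sigma=I$, the law of $X$ is continuous in total variation under weak convergence of $AS$. We may thus perturb the columns slightly to make them linearly independent. We may also add small independent gaussian terms to the sources to make their skewnesses distinct. The bounds on $H^2$ change by at most a factor of two, and the strict inequalities used above are preserved. This completes the proof of Theorem 4.2.

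For the corollary, first let $m\le c(\log\log T)^2$ with $c$ small. Then $\Gamma_C(m)\le e^{\sqrt{\log T}}$. For large $T$, Theorem 3.1 gives $d(\hat A,A)\le T^{-1/(8m)}\to0$ with probability at least $1-1/T$. If instead $m\ge C(\log\log T)^2$ with $C$ large, the pair in Theorem 4.1(i) has $TH^2\to0$ and $d(A,\tilde A)\ge\pi/4$. □

## Appendix G: Proof of Theorem 5.1 in Section 5

*Part (i).* Inequality (15) and the bound $\hat m\le m$ hold for the restricted estimator. Since $m\le C_n\sigma^{1-n}$, Theorem 2.3(ii) gives the stated bound. If $d(\hat A,A)<\sigma/2$, then $\hat m\ge m$, as in Appendix D.

*Part (ii).* Put $r=\lfloor1/(12\sigma)\rfloor$. Let $W$ be a real homogeneous polynomial of degree $N$, with $2\le N\le r$. Let $v$ maximize $|W|$ on the unit sphere. By Bernstein's inequality on great circles, $|W|\ge|W(v)|/2$ at unit vectors within angle $1/(2N)$ of $v$.

On an arc of length $1/(4N)$ starting at $v$, choose points at spacing $3\sigma$. There are at least $1/(12N\sigma)$ of them. Each is within angle $\sigma$ of some $b_j$ with $j\ge1$, and these $b_j$ are distinct. Therefore
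$$|W(b_0)|\le|W(v)|\le24N\sigma\sum_{j=1}^k|W(b_j)|.$$
By the Hahn–Banach theorem, there are numbers $c_{Nj}$ with $|c_{Nj}|\le24N\sigma\le12\sigma2^N$ such that $W(b_0)=\sum_jc_{Nj}W(b_j)$ for every such $W$. Taking $W=\langle\cdot,z\rangle^N$ gives (16) when $12\sigma\le\eta_0$. Lemma E.1 completes the proof. □
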